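\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\FF}{\mathbb F}

\begin{document}
\title{The Exact Many-User Rate of Multi-access Coded Caching with Generic Linear Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-access coded caching, $K$ users share a broadcast link and each reads $z$ consecutive caches on a ring. We determine the optimal rate over all \emph{generic linear} placements and all delivery schemes, as $K\to\infty$ with at least $K$ files, for every $z\ge2$ and every normalized cache size $0<\gamma\le 1/z$. This class of placements contains every uncoded placement and, with high probability, random linear coding of sub-files over a large field. The optimal rate is an explicit function $\Psi(\gamma)$, piecewise linear in $1/\gamma$. For $z=2$ its corner values are $1/\gamma-1-\log_2(1/\gamma)$, where $1/\gamma$ is a power of two. For every $K\ge1/\gamma$, a coded placement with exponential sub-packetization achieves $\Psi(\gamma)$, and no placement in the class achieves less than $\frac{K\gamma-1}{K\gamma+2}\Psi(\gamma)$. We also consider the network in which each cache has its own link from the server. If $K\ge1/\gamma$ and each cache holds $M>1$ files, its optimal link load is within $1/(M-1)$ of $\gamma\Psi(\gamma)$, with no restriction on the placement.
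\end{abstract}

\section{Introduction}

When each user has a cache holding a fraction $\gamma$ of the library, the scheme of Maddah-Ali and Niesen \cite{MN} serves any number of users at a rate below $1/\gamma-1$. With at least as many files as users, it is optimal under uncoded placement \cite{WTP,YMA}. Hachem, Karamchandani and Diggavi \cite{HKD} introduced a network in which each user reads $z$ neighboring caches. What replaces $1/\gamma-1$ in this network?

There are two natural guesses. If the extra caches only increase the part of its own file that a user can see, the answer is $1/\gamma-z$. If they are as useful as a dedicated cache of size $z\gamma$, the answer is $1/(z\gamma)-1$. Serbetci, Parrinello and Elia \cite{SPE} showed that the overlap between neighboring users creates additional coding opportunities, and that the dedicated-cache rate is attained at one extreme memory point. Sasi and Rajan \cite{SR}, whose paper is our starting point, extended that construction to other memory points. In this paper we find the exact value of the overlap for many users, within a class of linear placements that includes all uncoded ones.

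{\it Notations:} We write $[a,b]=\{a,\ldots,b\}$ and $x^+=\max\{x,0\}$. Indices of users and caches are read modulo $K$ unless stated otherwise. Entropies are measured in files. Throughout, $z\ge2$ and $\lambda=z-1$.

\subsection{Background and Preliminaries}

A server holds $N$ independent, uniformly distributed files $W^0,\ldots,W^{N-1}$ of equal size. There are $K$ caches, each of size $M=N\gamma$ files, and user $u$ reads the caches $u,\ldots,u+\lambda$. After the caches are filled, user $u$ requests $W^{d(u)}$. The server broadcasts a message $X$, from which each user must decode its file without error using its caches. The rate is the worst-case size of $X$ in files.

Consider subspaces $V_0,\ldots,V_{K-1}$ of a vector space. An \emph{expression} is a subspace formed from them by sums and intersections, using each index at most once. The subspaces are in \emph{general position} if any two expressions with disjoint sets of indices either intersect in $\{0\}$ or sum to the whole space. This is a condition of the same kind as the one defining higher-order MDS codes \cite{BGM}.

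\begin{defn}
A placement is \emph{generic linear} if the files are vectors over a finite field and can be split into sub-files so that
\begin{itemize}
\item every stored symbol is a linear form in the symbols of a single sub-file, and
\item for each sub-file, the $K$ spaces spanned by the forms stored in the $K$ caches are in general position.
\end{itemize}
The splitting may differ between files, and the amount of each sub-file stored in each cache is arbitrary. We write $\mathcal R^*(\gamma)$ for the infimum of the rate over these placements, all fields and file sizes, and all delivery schemes, linear or not.
\end{defn}

Every uncoded placement is generic linear, since after grouping symbols by the set of caches that store them, each space is zero or the whole space. A placement that stores independent uniformly random combinations of each sub-file is generic linear with probability tending to one as the field grows. Indeed, expressions with disjoint indices are then independent, and their distributions are invariant under changes of basis.

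We also use the \emph{dedicated-link} network. Here the server sends a separate message $Y_j$ to each cache $j$, and user $u$ reads $Y_u,\ldots,Y_{u+\lambda}$ along with its caches. It is a ring version of the networks with cache-aided relays studied in \cite{WTPJ}. We write $\mathcal L^*(\gamma)$ for the infimum of the largest message size, over \emph{all} placements and delivery schemes.

\subsection{Previous Results}

Let $t=K\gamma$ be an integer with $tz\le K$. The rate $(K-tz)/(t+1)$ was achieved in \cite{HKD} when $z$ divides $K$, and in \cite{CWLZC} in general. Schemes based on index coding appear in \cite{RK1,RK2}. The scheme of \cite{SR} has sub-packetization at most $K^2$, and placement delivery arrays for consecutive cyclic placements are studied in \cite{WCW}.

The closest work is that of Wan, Wei, Cheng and Caire \cite{WWCC}. They achieve
\begin{equation}\label{eq:wan}
\frac{(K-tz)(K-tz+t)}{K(t+1)},
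\end{equation}
and prove that this is optimal for the cyclically $z$-separated placement. For arbitrary uncoded placement and $N\ge K$, they prove the lower bound
\begin{equation}\label{eq:wanlow}
\sum_{i=0}^{K-1}\bigl(1-(z+i)\gamma\bigr)^+ .
\end{equation}
The two bounds determine the optimal rate under uncoded placement within a factor of two.

\subsection{Our Contributions}
\begin{itemize}
\item For $N\ge K\ge1/\gamma$, we bound $\mathcal R^*(\gamma)$ from both sides. The bounds meet as $K\to\infty$, for every $z$ and $\gamma$ (Theorem~\ref{thm1}).
\item The lower bound applies to all uncoded placements. The scheme uses a coded placement, and in the limit no uncoded placement can do better.
\item For $K\ge1/\gamma$ and $N\to\infty$, we find the exact trade-off of the dedicated-link network under arbitrary placement (Theorem~\ref{thm2}).
\item The two networks are connected by a delivery method based on derivatives. With our placement, a broadcast of one file's size gives each cache its own arbitrary linear function of the library, of size $\gamma$.
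\end{itemize}

Section~\ref{sec2} states and compares the results, and Section~\ref{sec3} describes the scheme. Section~\ref{sec4} lists what remains open. Appendix A completes the proof of the scheme, and Appendix B proves the lower bounds.

\section{Main Result}\label{sec2}

Define an increasing sequence of integers by
\begin{equation}\label{eq:seq}
n_i=\lambda+i\quad(1\le i\le 2\lambda-1),\qquad n_i=2n_{i-\lambda}\quad(i\ge2\lambda).
\end{equation}
For $z=2$ it is $2,4,8,\ldots$, and for $z=4$ it is $4,5,6,7,8,12,14,16,24,\ldots$. For $k\ge0$ put
\[
m_k=\frac{n_1+\cdots+n_k}{\lambda},\qquad \gamma_k=\frac1{z+m_k}.
\]
Let $\Psi$ be the function on $(0,1/z]$ that satisfies
\begin{equation}\label{eq:psi}
\Psi(\gamma_k)=\frac1{\gamma_k}-z-k
\end{equation}
and is affine in $1/\gamma$ between consecutive points $\gamma_k$.

\begin{thm}\label{thm1}
Let $0<\gamma\le1/z$ and $N\ge K\ge1/\gamma$. The optimal rate under generic linear placement satisfies
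\[
\frac{K\gamma-1}{K\gamma+2}\,\Psi(\gamma)\le\mathcal R^*(\gamma)\le\Psi(\gamma).
\]
In particular, it tends to $\Psi(\gamma)$ as $K\to\infty$ with $N\ge K$.
\end{thm}

\begin{thm}\label{thm2}
Let $0<\gamma\le1/z$, $K\ge1/\gamma$ and $M=N\gamma>1$. The optimal load of the dedicated-link network, under arbitrary placement, satisfies
\[
\gamma\Psi(\gamma)-\frac1{M-1}\le\mathcal L^*(\gamma)\le\gamma\Psi(\gamma).
\]
\end{thm}

We record some facts about $\Psi$. Write $m=1/\gamma-z$, and choose $k\ge1$ and $0\le\theta\le1$ with $m=(1-\theta)m_{k-1}+\theta m_k$. Then
\begin{equation}\label{eq:line}
\Psi(\gamma)=m-(k-1+\theta)=\frac{(n_k-\lambda)m-\rho(n_k)}{n_k},
\qquad\text{where }\ \rho(n)=\sum_{i\ge1}(n-n_i)^+ ,
\end{equation}
as one checks at $\theta=0$ and $\theta=1$. Induction from $1/\gamma_{2\lambda-1}=5\lambda-1$ gives
\begin{equation}\label{eq:mean}
\frac1{\gamma_i}=\frac2\lambda\,(n_{i-\lambda+1}+\cdots+n_i)\qquad(i\ge2\lambda-1).
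\end{equation}
Consequently
\begin{equation}\label{eq:nk}
n_k\le1/\gamma_{k-1}\le1/\gamma .
\end{equation}
For $k\ge2\lambda$ this follows from (\ref{eq:mean}), and for smaller $k$ from $m_{k-1}\ge k-1$.

By (\ref{eq:mean}), every point $1/\gamma=2^j(5z-6)$ with $j\ge0$ is a corner, and there
\[
\Psi(\gamma)=1/\gamma-(j+3)(z-1).
\]
So each halving of a small cache increases the saving over $1/\gamma-z$ by exactly $z-1$ files.

\subsection{Comparison with the results in \cite{WWCC}}

For fixed $\gamma$, the rate (\ref{eq:wan}) tends to $m(m+1)/(m+z)$ as $K\to\infty$. This is at least $1/\gamma-2z+1$, so its excess over $\Psi$ is unbounded as $\gamma\to0$. When $m$ is an integer, the lower bound (\ref{eq:wanlow}) is half of that limit. Table~\ref{tab1} gives some values. For small $K\gamma$, the bounds of \cite{WWCC} can be better than ours.

\begin{table}[!ht]
\centering
\caption{Rates in the limit $K\to\infty$.}\label{tab1}
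\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$(z,1/\gamma)$ & $(2,4)$ & $(2,8)$ & $(2,16)$ & $(4,7)$ & $(4,14)$ & $(4,18)$\\ \hline\hline
Schemes of \cite{HKD,CWLZC} & 2 & 6 & 14 & 3 & 10 & 14\\ \hline
Scheme of \cite{WWCC} & 1.5 & 5.25 & 13.13 & 1.71 & 7.86 & 11.67\\ \hline
$\Psi(\gamma)$: our scheme and our lower bound & 1 & 4 & 11 & 1 & 5 & 8\\ \hline
Lower bound of \cite{WWCC} & 0.75 & 2.63 & 6.56 & 0.86 & 3.93 & 5.83\\ \hline
\end{tabular}
\end{table}

\subsection{Comparison with the schemes in \cite{SPE} and \cite{SR}}

When $K\gamma z=K-1$, these schemes match the rate of a network with dedicated caches of size $z\gamma$. For fixed $\gamma$ and $K\to\infty$, that benchmark is $1/(z\gamma)-1$. Theorem~\ref{thm1} shows when it can be met.

\begin{cor}
Let $0<\gamma\le1/z$. As $K\to\infty$ with $N\ge K$, the optimal rate under generic linear placement tends to $1/(z\gamma)-1$ if and only if $\gamma\ge(z-1)/z^2$.
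\end{cor}
\begin{proof}
The benchmark is $m/z$. By (\ref{eq:line}), it equals $\Psi$ for $\gamma\ge\gamma_1=(z-1)/z^2$. As a function of $m$, the slopes $1-\lambda/n_k$ of $\Psi$ strictly increase with $k$, so $\Psi>m/z$ for $\gamma<\gamma_1$.
\end{proof}

\section{Placement and Delivery Scheme}\label{sec3}

Since $\Psi$ is continuous and memory may be left unused, it is enough to treat rational $\gamma$. Choose a positive integer $\kappa$ such that $F=\kappa/\gamma$ and $\theta\kappa$ are integers. Then $m\kappa$ and $\Psi\kappa$ are integers too. We describe the scheme over a field of rational functions, and then reduce it to a finite field.

\subsection{Placement Scheme}

Let $\FF$ be the algebraic closure of the binary field. Let $G_0,\ldots,G_{K-1}$ be $\kappa\times F$ matrices whose entries are distinct indeterminates, and let $\DD$ be the field of rational functions in these indeterminates over $\FF$. Each file consists of $\kappa$ \emph{blocks}, and each block is a vector $w\in\DD^F$. Cache $j$ stores $G_jw$ for every block $w$ of the library, which is a fraction $\kappa/F=\gamma$ of it.

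The row spaces of the $G_j$ are in general position. To see this, let $V,V'$ be expressions with disjoint indices, and let $g\in GL_F(\FF)$. Substituting $G_jg$ for $G_j$ at the indices used by $V$ is an automorphism of $\DD$. It carries $V$ to $Vg$ and $V'$ to itself, so
\[
\dim(V+V')=\dim(Vg+V').
\]
For some invertible $g$ over $\DD$, the right side equals $\min\{F,\dim V+\dim V'\}$. This is certified by the nonvanishing of a polynomial in the entries of $g$. Since $\FF$ is infinite, it also holds for some invertible $g$ over $\FF$, as required.

\subsection{Delivery Scheme}

The server first computes the messages that it would send in the dedicated-link network. The following lemma is proved in Appendix A.

\begin{lem}\label{lem1}
Suppose that user $v$ wants the block $w_v$, for $v\in[0,K-1]$. There are $\DD$-linear functions $y_0,\ldots,y_{K-1}\in\DD^{\Psi\kappa}$ of these blocks such that each user $u$ recovers $w_u$ linearly from $y_u,\ldots,y_{u+\lambda}$ and its caches.
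\end{lem}

Apply the lemma $\kappa$ times, once for each block position. The message for cache $j$ then has $\Psi\kappa^2$ symbols, or $\gamma\Psi$ files. Cut it into $\Psi\kappa$ groups of $\kappa$ symbols. We deliver the $i$-th groups of all $K$ messages with one broadcast block.

The $i$-th group for cache $j$ has the form $\sum_w A_{j,w}w$. Here $w$ runs over the blocks of the library, and the $A_{j,w}$ are $\kappa\times F$ matrices over $\DD$ that do not depend on the contents of the files. For each block, define the derivation
\[
\partial_w=\sum_{j,a,b}A_{j,w}[a,b]\,\frac{\partial}{\partial G_j[a,b]}
\]
of $\DD$, and apply it to vectors and matrices entrywise. By construction, $\partial_wG_j=A_{j,w}$ for every $j$. The server broadcasts
\begin{equation}\label{eq:X}
X_i=\sum_w\partial_w(w)\ \in\DD^F .
\end{equation}
The product rule gives $\partial_w(G_jw)=A_{j,w}w+G_j\partial_w(w)$. Summing over $w$,
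\begin{equation}\label{eq:leibniz}
\sum_wA_{j,w}w=\sum_w\partial_w(G_jw)-G_jX_i .
\end{equation}
Every user of cache $j$ can compute the right side. So every user obtains the messages of all its caches and decodes by Lemma~\ref{lem1}. The server broadcasts $\Psi\kappa$ blocks, which is $\Psi$ files.

\subsection{Reduction to a Finite Field}

Let $\EE\subset\DD$ be generated over $\FF$ by the squares of the indeterminates. The square-free monomials form a basis of $\DD$ over $\EE$. In characteristic two, the partial derivatives vanish on $\EE$ and are therefore $\EE$-linear. Thus the placement, the encoders and the decoders are linear maps between finite-dimensional spaces over $\EE$. Their correctness, for the finitely many demand vectors, is a finite list of matrix identities.

Regard each file as a single sub-file. General position can be checked on the kernels of the cache maps, because taking annihilators exchanges sums with intersections. These kernels are $(\ker G_j)^\kappa$, whether viewed over $\DD$ or over $\EE$. Hence the placement is in general position over $\EE$. Fix a basis of every expression. That these bases span the right spaces, and that general position holds, are statements about the ranks of finitely many matrices obtained by stacking them and the cache maps.

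Let $\mathcal O\subset\EE$ be the ring generated by the entries of all the matrices above and the inverses of their nonzero minors. It is a finitely generated algebra over the binary field, so its quotient by a maximal ideal is a finite field. Passing to this quotient preserves all the identities and ranks. We obtain a generic linear placement with rate $\Psi$ on the shared link and load $\gamma\Psi$ on dedicated links. This proves the upper bounds in Theorems~\ref{thm1} and~\ref{thm2}.

\begin{example}\label{ex1}
Let $z=2$, $\gamma=1/4$ and $K\ge4$. Take $\kappa=1$, so each $G_j$ is a row of length four. The message for cache $j$ is
\[
y_j=G_{j+1}w_{j-1}+G_{j-1}w_j .
\]
User $u$ has the caches $u$ and $u+1$. It obtains $G_{u-1}w_u$ from $y_u$ and $G_{u+2}w_u$ from $y_{u+1}$, and then knows four independent forms of $w_u$. On the shared link, the server sends $\sum_v\partial_v(w_v)$, where $\partial_vG_v=G_{v-1}$, $\partial_vG_{v+1}=G_{v+2}$, and $\partial_vG_j=0$ otherwise. The rate is $1$.
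\end{example}

\begin{example}
Let $z=2$, $\gamma=1/8$ and $K\ge8$, with rows $G_j$ of length eight. Use the messages of Example~\ref{ex1}. In addition, for each $p$ put
\[
a=G_{p+4}w_p,\quad b=G_{p+4}w_{p+1},\quad c=G_pw_{p+2},\quad e=G_pw_{p+3},
\]
and send $a+c+e$, $\,a+b+c+e$ and $a+b+e$ to the caches $p+1$, $p+2$ and $p+3$. User $p$ knows $c,e$ and obtains $a$. User $p+3$ knows $a,b$ and obtains $e$. The two middle users obtain $b$ and $c$ by subtracting the two symbols that they read. Altogether user $u$ knows $G_jw_u$ for $j\in[u-3,u+4]$. Each cache receives four symbols, so the rate on the shared link is $4$.
\end{example}

\subsection{Sub-packetization Level}

A file has $\kappa F\,2^{K\kappa F}$ symbols, where $\kappa$ and $F$ depend only on $z$ and $\gamma$. This is exponential in $K$, as in \cite{MN,WWCC}, but with a much larger base. We have not tried to reduce it or the field size.

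\section{Discussion}\label{sec4}

We have found the many-user trade-off of the cyclic multi-access network under generic linear placement. Three questions remain open.
\begin{itemize}
\item Our scheme uses a coded placement. For uncoded placement alone, Theorem~\ref{thm1} gives only a lower bound.
\item On the shared link, our lower bound does not cover linear placements in special position, coding across files, or nonlinear placements. Theorem~\ref{thm2} shows that these do not help on dedicated links as $N\to\infty$.
\item We do not know how closely $\Psi$ can be approached with polynomial sub-packetization, which is the regime of \cite{SR}.
\end{itemize}

\section*{Appendix A\\ Proof of Correctness of the Delivery Scheme}

We prove Lemma~\ref{lem1}. For $m=0$ the caches alone suffice, so let $m>0$. We use two classical facts.
\begin{itemize}
\item \emph{Rado's theorem} \cite{Rado}. One can choose linearly independent vectors, one from each member of a finite family of subspaces, if every $r$ members have a sum of dimension at least $r$.
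\item \emph{The weighted form of Hall's theorem.} In a finite bipartite graph, give each left vertex unit supply and each right vertex a nonnegative demand. The demands can be met fractionally if the total demand of every set of right vertices is at most its number of neighbors.
\end{itemize}

\subsection*{A. A counting lemma}

Call $q-p+\lambda$ the \emph{size} of an integer interval $[p,q]$. Exactly $n$ intervals of size $n$ meet $\Omega=[1,\lambda]$. Let $\mathcal I_k$ be the set of intervals that meet $\Omega$ and have size in $\{n_1,\ldots,n_k\}$, so that $|\mathcal I_k|=\lambda m_k$.

\begin{lem}\label{lem2}
Let $k\ge0$ and $\mathcal S\subseteq\mathcal I_k$. For $u\in\Omega$, let $\ell_u$ be the number of integers $u'\ne u$ such that some member of $\mathcal S$ contains both $u$ and $u'$. Then
\[
|\mathcal S|\le\sum_{u\in\Omega}\min\{m_k,\ell_u\}.
\]
\end{lem}

\begin{proof}
{\it Case (i): $k\le\lambda$.} The intervals have $q-p\in[1,k]$. Let $\Gamma=\{u:\ell_u<m_k\}$ and $g=|\Gamma|$. If the $i$-th and $j$-th smallest points of $\Gamma$ are the endpoints of an interval, then $|i-j|\le k$. So at most $\sum_{d=1}^k(g-d)^+$ intervals have both endpoints in $\Gamma$. The number with at least one endpoint in $\Gamma$ is therefore at least
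\[
2kg-\sum_{d=1}^k(g-d)^+=\sum_{d=1}^k\bigl(g+\min\{d,g\}\bigr)\ge g\sum_{d=1}^k\Bigl(1+\frac d\lambda\Bigr)=gm_k .
\]
At most $\sum_{u\in\Gamma}\ell_u$ of these lie in $\mathcal S$. Hence $|\mathcal S|\le\lambda m_k-\sum_{u\in\Gamma}(m_k-\ell_u)$, as claimed.

For the other cases, call a pair $(u,u')$ with $u\in\Omega$ and $u'\ne u$ a \emph{slot of $u$}. An interval \emph{covers} the slot if it contains $u$ and $u'$. We distribute one unit from each interval of $\mathcal I_k$ among slots that it covers, so that each slot receives at most $1$ and all $u\in\Omega$ receive the same total. That total must be $m_k$. The intervals of $\mathcal S$ then give at most $\min\{m_k,\ell_u\}$ to the slots of $u$, which proves the lemma.

{\it Case (ii): $\lambda<k\le2\lambda-1$.} Use the following rules.
\begin{itemize}
\item An interval with endpoints $u\in\Omega$ and $u'\notin\Omega$ gives its unit to $(u,u')$.
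\item An interval with both endpoints $u,u'$ in $\Omega$ gives $1/2$ to each of $(u,u')$ and $(u',u)$.
\item Every other interval contains $\Omega$, and spreads its unit equally over the $\lambda(\lambda-1)$ slots with $u'\in\Omega$.
\end{itemize}
There are $\sum_{d=\lambda+1}^k(d-\lambda)\le\binom\lambda2$ intervals of the third kind, so no slot receives more than $1$. Each $u$ is an endpoint of $2k-\lambda+1$ intervals of the first kind and $\lambda-1$ of the second, so the totals are equal.

{\it Case (iii): $k\ge2\lambda$.} The intervals of $\mathcal I_k$ contained in $[1-\lambda,2\lambda]$ have size below $4\lambda$, so they belong to $\mathcal I_{2\lambda-1}$. Apply the rules of Case (ii) to them. Each $u$ is an endpoint of $2\lambda$ such intervals of the first kind and $\lambda-1$ of the second, so the totals are again equal. Only slots with $u'\in[1-\lambda,2\lambda]$ are used.

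For any other interval $[p,q]$, of size $n$, put $x=\lambda+1-p$. Then $x+q=n+1$ and $\max\{x,q\}>2\lambda$. Also $x\ne q$, because the sizes above $3\lambda-1$ are even. The reflection $u\mapsto\lambda+1-u$ exchanges $x$ and $q$. We treat the intervals with $x>q$, and handle the rest by reflection. For $y>2\lambda$, write $\langle u,y\rangle$ for the slot $(u,\lambda+1-y)$. The interval covers this slot exactly when $u\le q$ and $y\le x$.

Let $\nu_1<\cdots<\nu_\lambda$ be the last $\lambda$ of the sizes $n_1,\ldots,n_k$. The sizes that are at least $2\lambda$ form $\lambda$ geometric progressions of ratio two. They start in $[2\lambda,3\lambda-1]$ and end at the $\nu_r$. For a given $x>2\lambda$, the intervals with $x>q$ correspond to the sizes $n$ with $x\le n<2x$. A progression contains one such size if it ends at or above $x$, and none otherwise.

If $2\lambda<x\le\nu_1$, there are thus $\lambda$ intervals, with distinct values $q\ge1$. Give the unit of the one with the $u$-th smallest $q$ to $\langle u,x\rangle$. The totals remain equal.

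Since $\nu_\lambda<n_{k+1}=2\nu_1$, the intervals with $x>\nu_1$ are those of size $\nu_r$ with $1\le q\le\nu_r-\nu_1$. We send their units to the slots with $y>\nu_1$. Put
\[
\mu=\frac1\lambda\sum_r\nu_r+\frac{\lambda+1}2\ \ge\ \nu_1+\lambda,
\]
and give $\langle u,y\rangle$ the demand $\min\{1,(\mu+1-u-y)^+\}$. The slots of $u$ have total demand $\mu-\nu_1-u$. The sum over $u$ is $\sum_r(\nu_r-\nu_1)$, the number of remaining intervals. Adding the reflected demand $\mu-\nu_1-(\lambda+1-u)$ gives a total independent of $u$. So it only remains to verify Hall's condition.

Take a nonempty set of these slots. For every integer $u\ge1$, let $a_u$ be the least $y$ among its members $\langle u',y\rangle$ with $u'\le u$, or $\infty$ if there is none. Put $b_u=a_u+u-1$ and $c(y)=|\{r:\nu_r\ge y\}|$. The interval of size $\nu_r$ with right endpoint $q$ covers a member of the set exactly when $\nu_r\ge b_q$. The set therefore has $\sum_{u\ge1}c(b_u)$ neighbors, and its demand is at most $\sum_{u\le\lambda}(\mu-b_u)^+$.

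Let $\beta=\min_ub_u$, $\Delta=\mu-\beta$ and $c_0=c(\beta)$. Since the $\nu_r$ are distinct, $c(b)\ge c_0-(b-\beta)$ for $b\ge\beta$. Hence, for every $u$,
\begin{equation}\label{eq:one}
(\mu-b_u)^+-c(b_u)\le(\Delta-c_0)^+ .
\end{equation}
We have $b_{u+1}\le b_u+1$ and $b_u\to\infty$. Starting from an index where it equals $\beta$, the sequence therefore visits every integer above $\beta$, and the first visits occur in increasing order. Mark the starting index and these first visits. The marked indices contribute $\sum_{y\ge\beta}c(y)=\sum_r(\nu_r-\beta+1)^+$ neighbors. Those marked indices that are at most $\lambda$ contribute the demands $\Delta^+,(\Delta-1)^+,\ldots$ in turn. Applying (\ref{eq:one}) to the unmarked indices $u\le\lambda$, we see that it suffices to prove
\begin{equation}\label{eq:hall}
\sum_{i=0}^{\lambda-1}\bigl(\Delta-\min\{i,c_0\}\bigr)^+\le\sum_r(\nu_r-\beta+1)^+ .
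\end{equation}
If $\Delta\le c_0$, the left side is at most $\binom{c_0+1}2$, while the right side is a sum of $c_0$ distinct positive integers. If $\Delta>c_0$, the left side equals $\lambda\Delta-\binom\lambda2+\binom{\lambda-c_0}2$, and the right side equals
\[
\sum_r(\nu_r-\beta+1)+\sum_{r:\,\nu_r<\beta}(\beta-1-\nu_r).
\]
The first sum is $\lambda\Delta-\binom\lambda2$. The second has $\lambda-c_0$ distinct nonnegative integer terms, so it is at least $\binom{\lambda-c_0}2$. This proves (\ref{eq:hall}).
\end{proof}

\subsection*{B. Proof of Lemma~\ref{lem1}}

We unroll the ring, indexing users and caches by all integers with $G_{j+K}=G_j$. All coefficients will be chosen with period $K$. The plan is to impose linear constraints on the vectors that the users receive, so that fewer symbols are needed to describe them. This uses the duality between local constraints and local generators that is familiar from convolutional codes \cite{Forney}.

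For an interval $I=[p,q]$ of users, let $V_I$ be the row space of $G_p,\ldots,G_{q+\lambda}$. Since $K\kappa\ge F$, its dimension is $\min\{F,(q-p+z)\kappa\}$. Choose an $m\kappa\times F$ matrix $B_u$ whose rows span a complement of $V_{\{u\}}$. It is enough for user $u$ to learn $B_uw_u$. For $u\in I$ put
\[
\mathcal H_{u,I}=\{h\in\DD^{1\times m\kappa}:hB_u\in V_I\}\ \cong\ V_I/V_{\{u\}} .
\]
This space has dimension $\kappa\min\{m,q-p\}$. If $I$ and $I'$ both contain $u$, then $\mathcal H_{u,I}+\mathcal H_{u,I'}=\mathcal H_{u,I\cup I'}$.

{\bf Part 1: Choice of constraints.} A \emph{signal} is a finitely supported sequence $\sigma=(\sigma_u)$ of vectors in $\DD^{m\kappa}$. A \emph{constraint} on $I$ is a functional $\sigma\mapsto\sum_{u\in I}h_u\sigma_u$ with $h_u\in\mathcal H_{u,I}$. We say that it meets a set of users if $I$ does. Put $\kappa$ constraints on every interval of size $n_i$ with $i<k$, and $\theta\kappa$ constraints on every interval of size $n_k$. We claim that their coefficients can be chosen to have the following property.
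\begin{quote}
(P) For every set $\Omega$ of $\lambda$ consecutive users, the constraints meeting $\Omega$ are linearly independent on the signals supported in $\Omega$.
\end{quote}
The restriction to $\Omega$ of a constraint on $I$ can be any vector in $\bigoplus_{u\in I\cap\Omega}\mathcal H_{u,I}$. Take any set of constraints meeting $\Omega$. Let $\mathcal S$ be the set of their intervals, let $\mathcal S'$ consist of those of size less than $n_k$, and define $\ell_u$ from $\mathcal S$. The sum of the corresponding spaces has dimension $\kappa\sum_u\min\{m,\ell_u\}$. By Lemma~\ref{lem2} and concavity, the number of constraints is at most
\begin{align*}
\kappa\bigl((1-\theta)|\mathcal S'|+\theta|\mathcal S|\bigr)
&\le\kappa\sum_u\bigl((1-\theta)\min\{m_{k-1},\ell_u\}+\theta\min\{m_k,\ell_u\}\bigr)\\
&\le\kappa\sum_u\min\{m,\ell_u\}.
\end{align*}
Rado's theorem gives a choice that works for this $\Omega$. Periodicity does not restrict that choice, since the users of $\Omega$ are distinct modulo $K$. Thus (P) follows from the nonvanishing of $K$ nonzero polynomials in the coefficients. This can be arranged because $\DD$ is infinite.

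Cache $j$ is read by the users $[j-\lambda,j]$. The constraints meeting these $z$ users are also independent on them: apply (P) to the first $\lambda$ users, and then to the last $\lambda$. Their number is
\[
\kappa\sum_{i<k}(n_i+1)+\theta\kappa(n_k+1)=\kappa(\lambda m+k-1+\theta).
\]
Call a signal \emph{valid} if all constraints vanish on it. Let $\mathcal A_j$ be the space of valid signals supported in $[j-\lambda,j]$. By (\ref{eq:line}),
\[
\dim\mathcal A_j=zm\kappa-\kappa(\lambda m+k-1+\theta)=\Psi\kappa .
\]

{\bf Part 2: Every valid signal lies in $\sum_j\mathcal A_j$.} Let $\sigma$ be valid and supported in $[P,Q]$. If $Q-P\le\lambda$, then $\sigma\in\mathcal A_Q$. Otherwise consider the signal equal to $\sigma_Q$ at $Q$ and zero elsewhere. Constraints whose interval starts at $Q$ vanish on it, because they vanish on $\sigma$. Every other constraint meeting $Q$ also meets $[Q-\lambda,Q-1]$. By (P), we can add a signal supported there to obtain a member of $\mathcal A_Q$. Subtracting this member from $\sigma$ leaves a valid signal supported in $[P,Q-1]$, and induction applies. The decomposition can be chosen linearly in $\sigma$.

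{\bf Part 3: A valid signal for each demand.} Fix $v\in[0,K-1]$. Start with the signal equal to $B_vw_v$ at $v$ and zero elsewhere. A constraint on $I=[p,q]\ni v$ takes the value $h_vB_vw_v$ on it. Since $h_vB_v\in V_I$, this value is a sum over $j\in[p,q+\lambda]$ of linear functions of $G_jw_v$. These $j$ are exactly the indices for which $I$ meets $[j-\lambda,j]$.

For each $j$, use the independence shown in Part 1 to choose a signal supported in $[j-\lambda,j]$ on which each of these constraints takes the value of its $j$-th term, and all other constraints vanish. It can be chosen as a linear function of $G_jw_v$, and is zero for all but finitely many $j$. Subtracting these signals gives a valid signal $\sigma^v$. For every $u$, the term subtracted at $u$ can be computed from the caches of user $u$.

{\bf Part 4: The messages.} By Part 2, write $\sigma^v=\sum_j\sigma^{v,j}$ with $\sigma^{v,j}\in\mathcal A_j$. Identify $\mathcal A_{j+K}$ with $\mathcal A_j$ by translation, and put
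\[
y_j=\sum_{v=0}^{K-1}\ \sum_{i\in\mathbb Z}\sigma^{v,\,j+iK}\ \in\mathcal A_j .
\]
In a fixed basis of $\mathcal A_j$, this message has $\Psi\kappa$ symbols. User $u$ adds its own components of $y_u,\ldots,y_{u+\lambda}$ and obtains $\sum_v\sum_i\sigma^v_{u+iK}$. By Part 3, this is $B_uw_u$ plus terms computable from its caches. This proves Lemma~\ref{lem1}. \qed

\section*{Appendix B\\ Proof of the Lower Bounds}

Both proofs merge caches along a binary tree. Trees were used to organize caching converses by Ghasemi and Ramamoorthy \cite{GR}. The sorting step below is a subspace version of the compression proof of Shearer's inequality \cite{BB}.

\subsection*{A. The tree}

Choose $k$ as in (\ref{eq:line}) and put $n=n_k$. By (\ref{eq:nk}), $n\le1/\gamma\le K$. Consider $n$ consecutive caches, viewed as a line. Exactly $n-\lambda$ users have all their caches inside this line. Split the line repeatedly into two subintervals until single caches remain, to obtain a binary tree. For each of these users $v$, let $J_v$ be the smallest node that contains all its caches.

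\begin{lem}\label{lem3}
The tree can be chosen so that $T=\sum_v|J_v|$ satisfies $n-\lambda-\gamma T=n\gamma\Psi(\gamma)$.
\end{lem}
\begin{proof}
By (\ref{eq:line}), we need $\sum_v(|J_v|-z)=\rho(n)$. We use induction on $k$.

If $k\le2\lambda-1$, split off the last cache at each step. The values of $|J_v|$ are $z,\ldots,n$, so the sum is $\binom{n-\lambda}2=\rho(n)$.

Otherwise $n=2n'$ with $n'=n_{k-\lambda}\ge2\lambda$. Split the line in the middle, and use the tree for $n'$ on each half. Exactly $\lambda$ users have caches in both halves, so the sum is $2\rho(n')+\lambda(n-z)$. By (\ref{eq:seq}),
\begin{align*}
\rho(n)-2\rho(n')&=\sum_{i=1}^{2\lambda-1}(n-\lambda-i)-2\sum_{i=1}^{\lambda-1}(n'-\lambda-i)\\
&=(2\lambda-1)(n-2\lambda)-(\lambda-1)(n-3\lambda)=\lambda(n-z).\qedhere
\end{align*}
\end{proof}

\subsection*{B. The lower bound in Theorem~\ref{thm1}}

Fix a generic linear placement and a delivery scheme of rate $R$. For a sub-file $e$, let $|e|$ be its size in files. Let $\gamma_{e,j}|e|$ be the dimension, in the same units, of its space of forms in cache $j$. Put
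\[
t_e=\sum_j\gamma_{e,j},\qquad s_e=\lceil t_e\rceil+1 .
\]
Fix distinct demands, and fix the unrequested files to zero. Place $\lfloor K/n\rfloor$ disjoint copies of the tree on the ring. If $e$ belongs to the file of a user $v$ inside one of them, put
\[
g_e=|e|\Bigl(1-\sum_{j\in J_v}\gamma_{e,j}\Bigr)^+ .
\]
For the other requested sub-files put $g_e=0$. Let $W_{>s}$ denote the requested sub-files with $s_e>s$, and let $R_s=H(X\mid W_{>s})$. Then $R_0=0$, and $R_s=H(X)\le R$ for large $s$. We claim that for every $s\ge1$,
\begin{equation}\label{eq:claim}
\sum_{e:\,s_e\le s}g_e\le\sum_{i=1}^s(R_s-R_{i-1})=\sum_{i=1}^si\,(R_i-R_{i-1}).
\end{equation}

{\bf Part 1: Two operations.} Condition on $W_{>s}$. Consider spaces $V=\bigoplus_eV_e$ of linear forms on the remaining sub-files, and write $V(W)$ for the values of the forms in $V$. With dimensions measured in files, put
\[
a(V)=I(X;V(W)\mid W_{>s})=\dim V-H(V(W)\mid X,W_{>s})\ \ge0 .
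\]
We keep a list of such spaces, and change it by two operations.
\begin{enumerate}
\item Replace two members $V,V'$ by $V+V'$ and $V\cap V'$. The sum of the dimensions is unchanged. The sum of the conditional entropies does not increase, by submodularity, since $(V\cap V')(W)$ is a function of each of $V(W)$ and $V'(W)$. So the sum of $a$ over the list does not decrease.
\item If $V$ contains all forms on the remaining sub-files that are stored in the caches of user $v$, add to it all forms on the remaining sub-files of $W^{d(v)}$. User $v$ can decode, so the conditional entropy is unchanged. Hence $a(V)$ grows by the increase in dimension.
\end{enumerate}
Start with one space for each cache in the trees, namely its stored forms. Process each tree from the leaves upward. At a node $J$, apply operation 1 to the spaces of its two children. Then apply operation 2 to their sum, for each user $v$ with $J_v=J$. The result is the space of $J$, and the intersection stays in the list.

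The demands are distinct. So when user $v$ is processed, the component of the sum on a sub-file $e$ of its file is spanned by the forms stored in the caches of $J_v$. Operation 2 raises its dimension by at least $g_e$.

Finally, apply operation 1 to incomparable pairs until the list is a chain $V^1\supseteq V^2\supseteq\cdots$. This terminates, because each step strictly increases the sum of the squared dimensions. We have shown that
\begin{equation}\label{eq:chain}
\sum_ia(V^i)\ge\sum_{e:\,s_e\le s}g_e .
\end{equation}

{\bf Part 2: The length of the chain.} Fix a remaining sub-file $e$. Call a component $V_e$ \emph{proper} if it is neither zero nor the whole space. At every stage, the proper components in the list are expressions with pairwise disjoint indices. This is true at the start, and each operation preserves it:
\begin{itemize}
\item If an input of operation 1 has an improper component, the two output components are the two input components in some order.
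\item If both input components are proper, general position shows that at most one output component is proper. That one is an expression in the union of their indices.
\item Operation 2 can only replace a component by the whole space.
\end{itemize}
Two nested proper components would contradict general position. So the final chain has at most one proper component on $e$.

The total dimension of the components on $e$ starts at no more than $t_e|e|$. It changes at most once, under operation 2, and then by at most $|e|$. Therefore at most $\lceil t_e+1\rceil=s_e$ members of the chain have a nonzero component on $e$.

It follows that $V^i$ involves only sub-files with $i\le s_e\le s$. Thus $V^i=0$ for $i>s$, and for $i\le s$,
\[
a(V^i)\le H(X\mid W_{>s})-H(X\mid W_{>i-1})=R_s-R_{i-1}.
\]
Together with (\ref{eq:chain}), this proves (\ref{eq:claim}).

{\bf Part 3: Averaging.} Multiply (\ref{eq:claim}) by $\frac1s-\frac1{s+1}$ and sum over $s\ge1$. Since $g_e\ge0$ and $s_e\le t_e+2$, we get
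\[
R\ge\sum_e\frac{g_e}{s_e}\ge\sum_v\ \sum_{e\text{ in }W^{d(v)}}|e|\,\frac{1-\sum_{j\in J_v}\gamma_{e,j}}{t_e+2},
\]
where $v$ runs over the users inside the trees. Average over all distinct demand vectors and the $K$ rotations of the trees. This gives
\[
R\ge\Bigl\lfloor\frac Kn\Bigr\rfloor\sum_e\frac{|e|}N\cdot\frac{n-\lambda-Tt_e/K}{t_e+2},
\]
where $e$ now runs over all sub-files of the library. The weights $|e|/N$ sum to one, and the memory constraint gives $\sum_e\frac{|e|}Nt_e\le K\gamma$. The last fraction is a convex decreasing function of $t_e$. By Jensen's inequality and Lemma~\ref{lem3},
\[
R\ge\Bigl\lfloor\frac Kn\Bigr\rfloor\frac{n\gamma\,\Psi(\gamma)}{K\gamma+2}\ge\frac{K\gamma-1}{K\gamma+2}\,\Psi(\gamma),
\]
where the last step uses $n\gamma\le1$. \qed

\subsection*{C. The lower bound in Theorem~\ref{thm2}}

Consider any scheme of load $L$, with cache contents $Z_j$. Use one copy of the tree, and give the users inside it distinct demands. This is possible because $N>1/\gamma\ge n$. For a node $J$, let $W_J$ be the files of the users whose caches all lie in $J$, and put
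\[
\phi(J)=H(Y_J\mid Z_J,W_J)\ge0 .
\]
If $J$ has children $J'$ and $J''$, then
\[
\phi(J')+\phi(J'')\ge H(Y_J\mid Z_J,W_{J'},W_{J''})=\phi(J)+H(W_J\mid Z_J,W_{J'},W_{J''}),
\]
because $W_J$ is a function of $(Y_J,Z_J)$. Sum over the internal nodes, use $\phi\le L$ at the leaves, and expand the last term by the chain rule. We obtain
\[
nL\ge\sum_v\Bigl(1-I\bigl(W^{d(v)};Z_{J_v}\mid W^{d(u)},\,u\in P_v\bigr)\Bigr),
\]
where $P_v$ is a set of fewer than $n$ other users that does not depend on the demands.

Fix the demands in $P_v$. Since the files are independent, the mutual information terms sum to at most $H(Z_{J_v})\le|J_v|N\gamma$ over the possible values of $d(v)$. There are at least $N-n$ such values. Averaging over the demands and using Lemma~\ref{lem3},
\[
nL\ge n-\lambda-\frac{N\gamma T}{N-n}=n\gamma\Psi(\gamma)-\frac{n\gamma T}{N-n}.
\]
Since $T\le n^2$ and $n\le1/\gamma$, we have $\gamma T/(N-n)\le n/(N-n)\le1/(M-1)$. \qed

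\end{document}
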